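\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Sharper and Exact Regret Bounds for the Hierarchical Experts Bandit Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a bandit problem in which $R$ layers of Upper Confidence Bound (UCB) experts stand between the controller and the arms. Guo, Wang and Zhu bounded its regret when the layers have increasing widths and each layer has one good expert, all others having very large exploration parameters. We first show that, for random rewards, the threshold for ``very large'' must depend on the failure probability, so their statement needs a correction. We then prove a bound that is never larger than theirs, can be smaller by an unbounded factor, and also covers layers of equal width. The extra regret caused by the hierarchy is $O(\ln n/\Delta_{\max})$, with a coefficient independent of the number of arms and of all smaller gaps. For a single layer of two experts this is tight up to an absolute factor. For comparable gaps, the dependence on depth drops from $R$ to $\sqrt R$. Finally, at every depth, we find the exact leading constant for equal gaps and for an open set of further instances. It involves a maximum over layers rather than a sum.
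\end{abstract}

\section{Introduction}

In a stochastic bandit problem, a learner repeatedly plays one of $K$ arms and observes a random reward. Its regret after $n$ rounds is the reward lost by not always playing the best arm. UCB keeps this loss logarithmic in $n$, with a coefficient proportional to its exploration parameter.

Decisions are often delegated: a client picks a firm, the firm picks an employee, and the employee acts. Guo, Wang and Zhu \cite{gwz} model this as the \emph{hierarchical experts bandit problem}. Each round follows a path through $R$ layers of experts, and an expert observes only the layer directly below it. Their main theorem concerns UCB experts of which one per layer is well tuned while the rest explore far too much. It bounds the regret using only the parameters of the well-tuned experts.

That bound can grow as the inverse \emph{square} of the smallest gap, and it adds up contributions from the layers. It also requires strictly increasing widths, which forces $R\le K-2$. Its authors note that it is not tight, and they ask for better bounds and for a description of the arms that each expert keeps playing. This paper makes progress on both questions.
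\begin{itemize}
\item Theorem~\ref{thm:main} gives a bound that is at most theirs on every instance. It holds under a weaker width condition that allows any depth for fixed $K$.
\item The overhead relative to the good bottom expert acting alone is controlled by the \emph{largest} gap. It grows at most as $\sqrt R$ when the gaps are comparable (Corollary~\ref{cor}). Theorem~\ref{thm:lb} matches the first estimate for one layer.
\item Theorem~\ref{thm:exact} gives the exact constant for equal gaps. For generic parameters, it gives the exact constant and the bottom-layer selection ranges whenever the worst few arms have close gaps.
\item Theorem~\ref{thm:neg} shows that the order of quantifiers in \cite{gwz} cannot hold for random rewards. Our theorems use the corrected order, which makes no difference for deterministic rewards.
\end{itemize}

Section~\ref{sc:rel} reviews earlier work and Section~\ref{sc:pre} sets up the model. Sections~\ref{sc:lb} and~\ref{sc:ub} state the lower and upper bounds. Section~\ref{sc:ex} works out examples and Section~\ref{sc:con} lists what remains open. The longer proofs are in Appendix~\ref{app}.

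\section{Related Work}\label{sc:rel}

Lai and Robbins \cite{lr} established the logarithmic lower bound for stochastic bandits, and Auer, Cesa-Bianchi and Fischer \cite{acf} gave the finite-time analysis of UCB. Fan and Glynn \cite{fg} proved a strong law for the pull counts of a single UCB. Lemma~\ref{lm:basic} adapts that kind of index comparison to experts, whose rewards are not identically distributed.

UCT \cite{ks} runs UCB at each node of a tree, and its transient phase can be extremely long \cite{cm}. Hierarchical bandits with designed bonuses appear in \cite{kws}, and master algorithms that combine bandit learners appear in \cite{corral,amm,cdp}. These works design the decision rules. Here the rules are given, and all experts in a layer share their observations.

We know of no improvement on \cite{gwz} in this model. We take two ideas from that paper. One is to approximate a UCB with a large parameter by the rule that picks a least-selected option. The other is to count the plays that such experts need in order to raise the worst arms to a common level. We add an accounting of losses as well as counts, control of the rate at which each layer explores, and a new argument that the good experts take over.

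\section{Preliminaries}\label{sc:pre}

\subsection{Model Setting}

Arm $i$ yields i.i.d.\ rewards $X_{i,1},X_{i,2},\ldots\in[0,1]$ with mean $\mu_i$, independently across arms. Assume $\mu_1>\mu_2\ge\dots\ge\mu_K$, and let $\Delta_i=\mu_1-\mu_i$. Layer $0$ consists of the top strategy. Layer $k\in\{1,\dots,R\}$ has $L_k$ experts, and layer $R+1$ consists of the $L_{R+1}=K$ arms. Experts and arms are called \emph{nodes}. In each round the top strategy selects a node of layer $1$, which selects a node of layer $2$, and so on down to an arm. All nodes on this path are credited with the reward.

Let $N_v(t)$ and $\hat\mu_v(t)$ be the number of selections and the average reward of node $v$ after $t$ rounds. For arm $i$ we write $T_i(t)$ for the count. Throughout,
\[ s_t=\tfrac12\ln t . \]
In round $t$, an expert with parameter $a>2$ selects a node $v$ of the next layer that maximizes the index
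\[ \hat\mu_v(t-1)+\sqrt{a s_t/N_v(t-1)} . \]
Unselected nodes have index $+\infty$, and ties go to the lowest-numbered node. As in \cite{gwz}, the clock and the statistics are shared.

The first node $g_k$ of layer $k$ is called \emph{good}, and all others are \emph{bad}. Thus $g_0$ is the top strategy and $g_{R+1}$ is arm $1$. Let $\alpha_k$ be the parameter of $g_k$, and write $\beta=\alpha_0$ and $\alpha=\alpha_R$. We assume
\begin{equation}\label{eq:width}
L_k\ge2\quad(1\le k\le R+1),\qquad L_k<2L_l\quad(2\le k<l\le R+1).
\end{equation}
This is implied by the assumption $1<L_1<\dots<L_R<K$ of \cite{gwz}. Put
\[
B_k=(L_k-1)\alpha_{k-1},\qquad B_k^*=\max_{1\le l\le k}B_l,\qquad B_0^*=0,\qquad B^*=B_R^*,\qquad B=\sum_{k=1}^RB_k,
\]
\[
c_i=\frac{\alpha}{\Delta_i^2},\qquad G=\sum_{i=2}^K\frac{\alpha}{\Delta_i},\qquad D(w)=\sum_{i=2}^K\Delta_i(w-c_i)^+ .
\]
We study the pathwise pseudo-regret $\bar R_n=\sum_i\Delta_iT_i(n)$. An $\alpha$-UCB acting alone has $T_i(n)\sim c_is_n$ and $\bar R_n\sim Gs_n$ (compare \cite{fg}). The quantity $D(w)s_n$ is the extra cost of raising every count to at least $ws_n$.

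\begin{definition}
A statement holds \textbf{for large bad parameters} if for every $\delta>0$ there is $M$ such that, whenever all bad experts have parameters above $M$, the statement holds with probability at least $1-\delta$. The threshold $M$ may depend on $\delta$, the arms, the widths, the good parameters, and any $\varepsilon$ in the statement.
\end{definition}

For deterministic arms, such a statement holds surely once $M$ is large.

\subsection{Basic Facts}

We first record the bound to be improved. Let $\mathcal S_i=\{1\le k\le R:B_k/\Delta_i^2\ge B^*_{k-1}/\Delta_K^2\}$, and let $i^*$ be the least $i\ge2$ with
\begin{equation}\label{eq:istar}
\sum_{l>i}(c_i-c_l)\le\sum_{k\in\mathcal S_i}B_k/\Delta_i^2 .
\end{equation}
Set
\[
P_{\rm GWZ}=D(c_{i^*-1})\quad\text{if }i^*>2,\qquad
P_{\rm GWZ}=\frac{\Delta_K}{\Delta_2^2}\sum_{k\in\mathcal S_2}B_k\quad\text{if }i^*=2 .
\]
Theorem~4 of \cite{gwz} asserts the following for increasing widths. If all bad parameters exceed some $M_\varepsilon$, then for every $\delta$, with probability $1-\delta$,
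\[ \tilde R_n\le(G+P_{\rm GWZ}+\varepsilon)s_n+C_{\varepsilon,\delta}\quad\text{for all }n . \]
Here $\tilde R_n$ is $\max_i\sum_{t\le n}X_{i,t}$ minus the collected reward. It equals $\bar R_n$ for deterministic arms. In general $\tilde R_n-\bar R_n=o(\ln n)$ in probability, and almost surely along powers of two (Appendix~\ref{app:neg}).

Our probabilistic tool is the maximal Azuma--Hoeffding inequality.

\begin{fact}[\cite{hoeffding,azuma}]\label{fact:ah}
If $(S_m)$ is a martingale with $S_0=0$ and increments in $[-1,1]$, then $\mathbb P(\max_{m\le n}|S_m|\ge x)\le2e^{-x^2/(2n)}$ for all $x>0$.
\end{fact}

Let $\xi_v(t)$ be the sum, over rounds up to $t$ that pass through $v$, of the reward minus its conditional mean.

\begin{lemma}\label{lm:conc}
For $\theta,\delta>0$ there is $t_0$, depending only on $\theta$, $\delta$ and the number of nodes, with the following property. Under any selection rules and any adapted rewards in $[0,1]$, with probability at least $1-\delta$,
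\[ |\xi_v(t-1)|\le\theta\sqrt{N_v(t-1)s_t}\qquad\text{for all $v$ and all }t\ge t_0 . \]
\end{lemma}

\begin{proof}
Indexed by the number of selections of $v$, the process $\xi_v$ is a martingale (held constant if the selections stop). By Fact~\ref{fact:ah}, its modulus exceeds $2^{r/2}r^{1/4}$ within $2^r$ selections with probability at most $2e^{-\sqrt r/2}$. Choose $r_0$ so that these probabilities, summed over $v$ and $r>r_0$, total at most $\delta$. Outside these events, after $N\ge1$ selections,
\[ |\xi_v|\le\sqrt N\max\{2^{r_0/2},\sqrt2(\log_22N)^{1/4}\}. \]
For $N<t$ the maximum is $o(\sqrt{s_t})$.
\end{proof}

The \emph{loss} $\Lambda_v(t)$ is the sum of the gaps of the arms played in rounds up to $t$ that pass through $v$. Let $d_v=\Lambda_v/N_v$. By Lemma~\ref{lm:conc}, almost surely the index of $v$ for parameter $a$ is
\begin{equation}\label{eq:index}
\mu_1-d_v+(\sqrt a+o(1))\sqrt{s_t/N_v}\qquad(t\to\infty),
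\end{equation}
with $d_v$ and $N_v$ evaluated at $t-1$.

\section{Regret Lower Bounds}\label{sc:lb}

We begin with a negative result. An unlucky start can keep a bad expert in use forever, however large its parameter is.

\begin{theorem}\label{thm:neg}
Let $R=1$ and $L_1=2$, and let the arms be Bernoulli with means in $(0,1)$. If the bad expert has parameter $a\ge10\beta/\mu_K^2$, then with positive probability
\[ \liminf_{n\to\infty}\bar R_n/s_n\ge\sum_{i=2}^Ka/\Delta_i . \]
\end{theorem}

For $K\ge3$, Theorem~4 of \cite{gwz} would give an almost sure bound on $\limsup\tilde R_n/s_n$ that is independent of $a$. It therefore fails as stated for Bernoulli arms, and its threshold must be allowed to depend on $\delta$.

The next result shows that the overhead can be quadratic in $B$ even on typical runs.

\begin{theorem}\label{thm:lb}
Let $R=1$ and $L_1=2$, so that $B=\beta$, and suppose $\beta\ge22\alpha$. For every $\Delta\in(0,1]$ there is an arm set with $\Delta_K=\Delta$ such that, for large bad parameters,
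\[ \liminf_{n\to\infty}\bar R_n/s_n\ge G+\frac{B^2}{363\,\alpha\Delta_K}. \]
\end{theorem}

The proofs are in Appendices~\ref{app:neg} and~\ref{app:lb}.

\section{Sub-linear Regret Upper Bounds}\label{sc:ub}

The first step is to show that the good experts take over. Let $Y(t)$ count the rounds up to $t$ whose path contains a bad node. Let $\mathcal E$ be the event that $Y(t)=O(\ln t)$ and that bad experts select good nodes only finitely often.

\begin{lemma}\label{lm:sep}
Under \eqref{eq:width}, the event $\mathcal E$ holds for large bad parameters.
\end{lemma}

On $\mathcal E$, the bad experts raise the counts of the worst arms to a nearly common level $ws_n$. This level is limited both by the number of rounds they receive and by the loss that the good experts tolerate from them. Both limits depend on the best arm $j$ that bad experts keep playing. To state them, let
\[ q(\gamma)=\frac1{\Delta_K(2\gamma-\Delta_K)}\quad\text{if }\gamma>\Delta_K/2,\qquad q(\gamma)=\infty\quad\text{otherwise}, \]
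\[
F_j=\min\left\{\sum_{k=1}^R\Big(\frac{B_k}{\Delta_j^2}-\frac{B^*_{k-1}}{\Delta_K^2}\Big)^+,\quad \frac{B^*}{\Delta_j^2}+\frac{\sqrt{2BB^*q(\Delta_j)}}{\Delta_j}\right\}.
\]
Call a pair $(j,w)$ with $2\le j\le K$ \emph{admissible} if
\begin{equation}\label{eq:adm}
w\ge c_j,\qquad\sum_{i=2}^K(w-c_i)^+\le F_j,\qquad D(w)\le B/\Delta_j .
\end{equation}
The admissible pairs form a compact set that contains $(K,c_K)$. Let $P$ be the maximum of $D(w)$ over this set.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:width} and let $\varepsilon>0$. For large bad parameters,
\[ G\le\liminf_{n\to\infty}\bar R_n/s_n\le\limsup_{n\to\infty}\bar R_n/s_n\le G+P+\varepsilon . \]
\end{theorem}

The proof is in Appendix~\ref{app:main}. On this event $\sup_n(\bar R_n-(G+P+2\varepsilon)s_n)$ is finite. So, at the cost of another $\delta$ in probability, the bound holds for all $n$ with a deterministic additive constant, which may depend on all the parameters.

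\begin{corollary}\label{cor}
The overhead $P$ has the following properties.
\begin{enumerate}
\item[(a)] $P\le P_{\rm GWZ}$ on every instance, with strict inequality whenever $i^*>2$.
\item[(b)] $P\le B(B+\alpha)/(\alpha\Delta_K)$ and $P\le B/\Delta_2$ on every instance.
\item[(c)] If $\Delta_K\le\frac32\Delta_2$, then $P\le6\sqrt{BB^*}/\Delta_K\le6B^*\sqrt R/\Delta_K$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $(j,w)$ be admissible. Note that $D(w)\le\Delta_KF_j$, and that $F_j\le\sum_{k\in\mathcal S_i}B_k/\Delta_i^2$ for $2\le i\le j$.

(a) These two inequalities settle the case $i^*=2$. Suppose $i^*>2$ and $w\ge c_{i^*-1}$. Then $i=\min\{j,i^*-1\}$ has $w\ge c_i$, so \eqref{eq:adm} implies \eqref{eq:istar}. This contradicts $i<i^*$, so $w<c_{i^*-1}$. Since $w\ge c_K$ and $D$ is strictly increasing on $[c_K,\infty)$, the claim follows.

(b) The second bound is immediate. For the first, let $r=\Delta_K/\Delta_j\ge1$. From $\Delta_K(c_j-c_K)\le D(w)\le B/\Delta_j$ we get $\alpha(r^2-1)\le Br$, so $r\le1+B/\alpha$. Now use $D(w)\le Br/\Delta_K$.

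(c) Here $q(\Delta_j)\le3/\Delta_K^2$, so $\Delta_K^2F_j\le\frac94B^*+\frac32\sqrt{6BB^*}\le6\sqrt{BB^*}$.
\end{proof}

In the setting of Theorem~\ref{thm:lb}, the first bound in (b) is tight up to an absolute factor. In two cases we can go further and identify the constant at every depth.

\begin{theorem}\label{thm:exact}
Assume \eqref{eq:width} and let $\varepsilon>0$.
\begin{enumerate}
\item[(a)] Suppose all suboptimal arms have gap $\Delta$. For large bad parameters, every limit point of $\bar R_n/s_n$ is within $\varepsilon$ of
\[ \frac1\Delta\max_{1\le k\le R+1}(L_k-1)\alpha_{k-1}. \]
\item[(b)] Suppose none of the ratios $B_k^*/\alpha_k$, $1\le k\le R$, is an integer, and let $m=\lfloor B^*/\alpha\rfloor$. There are $\eta>0$ and an integer $J$, depending only on $L_1,\dots,L_R$ and the good parameters, with the following property. Suppose
\[ K\ge m+2\qquad\text{and}\qquad\Delta_K\le(1+\eta)\Delta_{\max\{2,K-J\}}. \]
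Then, for large bad parameters, every limit point of $\bar R_n/s_n$ is within $\varepsilon$ of
\[ G+D(c_{K-m}). \]
Moreover, bad experts play arms better than arm $K-m$ only finitely often, and $g_R$ plays arms worse than arm $K-m$ only finitely often.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:exact}. Part (b) restricts only the $J+1$ worst arms. If the means are drawn independently and uniformly from $[0,1]$, its condition on the arms holds with probability tending to one as $K\to\infty$. In both parts, the upper layers affect the constant only through $B^*$.

\section{Examples}\label{sc:ex}

We compare coefficients of $s_n$, omitting $\varepsilon$.

\paragraph{One small gap.} Take $R=1$, $L_1=2$, $K=3$ and $\beta=\alpha$. The earlier bound is $G+\alpha\Delta_3/\Delta_2^2$. Our results place the coefficient between $G$ and $G+2\alpha/\Delta_3$. As $\Delta_2\to0$ with $\Delta_3$ fixed, this gives $(1+o(1))\alpha/\Delta_2$ in place of order $\Delta_2^{-2}$.

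\paragraph{Many layers.} Take $L_k=k+1$ and $K=R+2$, with all gaps equal to $\Delta$ and all good parameters equal to $\alpha$. The earlier bound is $(R+1)(R+2)\alpha/(2\Delta)$. The exact value is $(R+1)\alpha/\Delta=G$, so this hierarchy costs nothing to first order.

\paragraph{Many arms.} Fix a hierarchy as in Theorem~\ref{thm:exact}(b), and let $\Delta_i=(i-1)/(K-1)$. Every $\mathcal S_i$ contains a layer attaining $B^*$, which gives $P_{\rm GWZ}\ge B^*$. For large $K$ the exact overhead is $D(c_{K-m})=O(1/K)$.

\section{Conclusion}\label{sc:con}

We corrected and sharpened the main regret bound for hierarchical UCB, extended it to more widths, and found the exact constant on two families of instances. Like the earlier theorem, our results concern the coefficient of $\ln n$ when the bad parameters are large, and we give no explicit threshold or additive constant. We have not determined the exact constant for arbitrary gaps or for moderate bad parameters. We also do not know whether $B$ can always be replaced by $B^*$, or whether the second condition in \eqref{eq:width} is needed.

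\appendix
\section{Complete proofs}\label{app}

\subsection{Proof for Theorem~\ref{thm:neg}}\label{app:neg}

Write $g$ and $v$ for the good and the bad expert. Fix a large $\tau$. Modify the process so that, in rounds $t\le\tau$, the reward is $0$ whenever $g$ is selected. Every binary sequence of $\tau$ rewards has positive probability in the true process, and the two processes evolve alike after $\tau$. So an event of positive probability for the modified trajectory also has positive true probability.

Work in the modified process, on the event of Lemma~\ref{lm:conc} with $\theta=1/4$ and $\delta=1/2$. The constants below do not depend on $\tau$.

Up to round $\tau$ the average of $g$ is $0$, so $g$ is selected only if $N_g\le N_v$. Hence $N_g\le N_v+1$, and $\hat\mu_v\ge\mu_K/2$ from some constant time up to $\tau$. In that period $g$ is selected only if $N_g\le4\beta s_t/\mu_K^2$. So there is $t_1\ge t_0$ such that, for all $t\ge t_1$, at most $Cs_t$ rounds before $t$ are modified, where $C=5\beta/\mu_K^2\le a/2$.

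For $t\ge t_1$, the index that $v$ assigns to arm $1$ is at least $\mu_1$. This is clear if $T_1\le as_t$. Otherwise the modification lowers the average by at most $Cs_t/T_1\le\frac12\sqrt{as_t/T_1}$, and the noise lowers it by at most $\frac14\sqrt{s_t/T_1}$. Thus $v$ plays arm $i\ge2$ only if $T_i\le4as_t/\Delta_i^2$. It follows that $\Lambda_v(t)=O(s_t)$, uniformly in $\tau$.

We claim that $N_g\le4N_v+1$ at all times, if $\tau$ is large. Suppose this holds before round $t>\tau$. Then $N_v\ge(t-2)/5$, so $d_v\le\frac14\sqrt{s_t/N_v}$. The index of $v$ is therefore at least $\mu_1+(\sqrt\beta-\frac12)\sqrt{s_t/N_v}$, while that of $g$ is at most $\mu_1+(\sqrt\beta+\frac14)\sqrt{s_t/N_g}$. Since $\sqrt\beta>5/4$, the expert $g$ is selected only if $N_g\le4N_v$. This proves the claim.

So, with positive probability in the true process, $v$ plays arm $1$ at least $n/6$ times by round $n$, for all large $n$. At the last such play, the index of arm $1$ is $\mu_1+o(1)$ and is at least the index of arm $i$. By \eqref{eq:index}, $T_i(n)\ge(a-o(1))s_n/\Delta_i^2$. \qed

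\paragraph{The two notions of regret.} In any hierarchical UCB structure, \eqref{eq:index} shows that the index of arm $1$ is eventually at least $\mu_1$. Hence $n-T_1(n)\le C\ln n$ eventually, for a deterministic $C$. For large $n$ the maximum in $\tilde R_n$ is attained by arm $1$, and then
\[ \tilde R_n-\bar R_n=\sum_{t=T_1(n)+1}^n(X_{1,t}-\mu_1)-\sum_{i\ge2}\xi_i(n). \]
The second sum is $o(\ln n)$ almost surely, by Lemma~\ref{lm:conc}. Now apply Fact~\ref{fact:ah} backwards from $n$. Some sum of at most $C\ln n$ final terms exceeds $\varepsilon\ln n$ in modulus with probability at most $2n^{-\varepsilon^2/(2C)}$. This tends to zero and is summable along powers of two.

\subsection{Proof for Lemma~\ref{lm:sep}}

Let $Y_k(t)$ be the total count of the bad nodes of layer $k$, and let $W_k(t)$ be the smallest count in layer $k$.

\paragraph{Step 1: the limit structure.} Let every bad expert pick a least-selected node, breaking ties by the larger average and then by the lower number. We show that in this structure $\liminf Y(t)/t=0$ almost surely.

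By round $t$, bad experts have selected any given node of layer $k$ at most $W_k(t)+1$ times. Since $L_k\ge2$, this gives
\begin{equation}\label{eq:level}
Y_{k-1}\le L_k(W_k+1),\qquad Y_{k-1}\le Y_k+W_k+1\le2Y_k+1 .
\end{equation}
Hence $Y(t)=O(\bar R_t+1)$. Suppose, for a contradiction, that $\liminf\bar R_t/t>0$ on a sample path satisfying \eqref{eq:index}. We show by downward induction that $\Lambda_{g_k}$ is bounded for $k=R+1,\dots,1$. This is trivial for $k=R+1$.

Suppose $\Lambda_{g_k}$ is bounded. By \eqref{eq:index}, the index that $g_{k-1}$ assigns to $g_k$ is eventually at least $\mu_1$. So there is a nondecreasing $h(t)=O(\sqrt{t\ln t})$, with $h\ge\sup_t\Lambda_{g_k}(t)$, such that
\begin{equation}\label{eq:h}
\Lambda_v(t)\le h(t)\quad\text{whenever $g_{k-1}$ selects $v$ in round $t$.}
\end{equation}
Losses are nonnegative, so $\Lambda_{g_{k-1}}(t)\le L_kh(t)=o(t)$. For $k=1$ this is the desired contradiction, because $\Lambda_{g_0}(t)=\bar R_t$. For $k\ge2$ it gives $\liminf Y_{k-1}(t)/t>0$, and so $\liminf W_k(t)/t>0$ by \eqref{eq:level}.

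To complete the induction, it suffices to show that $g_{k-1}$ eventually selects only $g_k$. Suppose instead that it selects a bad node $v$ in infinitely many rounds $t$, and let $t\to\infty$ along these rounds. Then $N_v(t)=\Omega(t)$ and $\Lambda_v(t)\le h(t)$. This is impossible for an arm, so assume $2\le k\le R$.

For $u\le t$, call a node of layer $k$ \emph{clean} if its loss at time $u$ is at most $h(t)$. Both $v$ and $g_k$ are clean. By \eqref{eq:h}, a node that is not clean was last selected by a bad expert, so its count is at most $u/L_k+1$. The clean nodes therefore have total count at least $2u/L_k-L_k$. All but $L_kh(t)/\Delta_2$ of their rounds play arm $1$. Thus
\begin{equation}\label{eq:share}
T_1(u)\ge2u/L_k-o(t)\quad\text{uniformly in }u\le t .
\end{equation}

We claim that for $l=R+1,\dots,k$ there is $u_l=o(t)$ such that every round in $(u_l,t]$ that plays arm $1$ passes through $g_l$. This is trivial for $l=R+1$. Suppose it holds for some $l>k$. By \eqref{eq:share} and $L_k<2L_l$, there is $u_{l-1}=o(t)$, with $u_{l-1}\ge u_l$, such that
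\[ N_{g_l}(u)\ge T_1(u)-u_l>u/L_l\qquad(u_{l-1}\le u\le t). \]
In this period $g_l$ is not least selected, so only $g_{l-1}$ can select it. This proves the claim.

The case $l=k$ gives $\Lambda_v(t)\ge\Delta_2(N_v(t)-u_k)=\Omega(t)$, which contradicts $\Lambda_v(t)\le h(t)$. This completes Step~1.

\paragraph{Step 2: finite parameters.} Let $V$ be the number of bad nodes, $A=\max_k\alpha_k$, and $\kappa=\Delta_2/(16(2V+1))$. Take $t_0\ge3$ as in Lemma~\ref{lm:conc}, with $\theta=1$ and failure probability $\delta/2$. Enlarge it so that $V(64As_t/\Delta_2^2+1)\le\Delta_2t/16$ for $t\ge t_0$.

By Step~1 there is $t_2$ such that, with probability at least $1-\delta/2$, the limit structure has $Y(t_1)\le\kappa t_1$ for some $t_1\in[t_0,t_2]$. If $M$ is large, then up to round $t_2$ any difference in counts outweighs any difference in averages for a bad expert. The actual and limit structures then agree up to $t_2$. So with probability at least $1-\delta$, the actual structure has such a $t_1$ and satisfies the bound of Lemma~\ref{lm:conc}.

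On this event, define for $t\ge t_1$
\[ y(t)=(2V+1)\kappa t_1+V(64As_t/\Delta_2^2+1)\le\Delta_2t/8 . \]
Since $t_1\le t_2$, we may also assume $M>4y(t)/s_t$ for all $t\ge t_1$. We prove by induction that $Y(t)\le y(t)$ and that no bad expert selects a good node in $(t_1,t]$. This implies $\mathcal E$.

Before round $t>t_1$, each good node $g$ has $N_g\ge t/2$ and $d_g\le\Delta_2/4$. Each bad node $v$ has $N_v\le y(t)\le N_g/4$. For a bad expert, the bonus of $v$ exceeds that of $g$ by at least $\frac12\sqrt{Ms_t/y(t)}>1$, so it selects a bad node.

For a good expert, the index of $g$ is at least $\mu_1-\Delta_2/4$. Every round through $v$ after $t_1$ played a suboptimal arm, so $d_v\ge\Delta_2/2$ whenever $N_v\ge2\kappa t_1$. In that case, selecting $v$ requires $2\sqrt{As_t/N_v}\ge\Delta_2/4$. Hence good experts select $v$ at most $2\kappa t_1+64As_t/\Delta_2^2+1$ times in $(t_1,t]$. Every round counted by $Y$ contains such a selection, so $Y(t)\le y(t)$. \qed

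\subsection{Proof for Theorem~\ref{thm:main}}\label{app:main}

From now on we work on a sample path in $\mathcal E$ that satisfies \eqref{eq:index}. An \emph{entry} at a bad node is a selection of that node by a good expert. A round is \emph{clear} if its path has no bad node. Let $Z_k(t)$ count the entries in layer $k$ up to round $t$. On $\mathcal E$,
\begin{equation}\label{eq:flow}
Y_k=Z_1+\dots+Z_k+O(1).
\end{equation}

We write $x\lesssim y$ if, for all large $n$, the inequality $x\le y+CM^{-1/2}s_n$ holds simultaneously for all the rounds up to $n$ under consideration. Here $C$ depends only on the widths, the good parameters and the gaps. How large $n$ must be may depend on the sample path. This notation absorbs $o(s_n)$ terms and finitely many exceptional rounds. We write $x\approx y$ if $x\lesssim y\lesssim x$.

The central quantity is $\Phi_v=\Lambda_v^2/N_v=d_v^2N_v$, with $\Phi_v=0$ when $N_v=0$. A selection of $v$ that ends in an arm of gap $x$ changes $\Phi_v$ by exactly
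\begin{equation}\label{eq:inc}
x^2-\frac{N_v}{N_v+1}(x-d_v)^2\ \in\ [\,d_v(2x-d_v),\,x^2\,].
\end{equation}

\begin{lemma}\label{lm:basic}
Bad experts play arms infinitely often. Let $j\ge2$ be the lowest-numbered arm that they play infinitely often. For a bad node $v$ of layer $k$, the following hold.
\begin{enumerate}
\item[(a)] At an entry at $v$ in round $t$, $\Phi_v(t)\le(\alpha_{k-1}+o(1))s_t$.
\item[(b)] In a clear round $t$, $\Phi_v(t)\ge(\alpha_{k-1}-o(1))s_t$. In all rounds, $N_v(t)\ge(\alpha_{k-1}-o(1))s_t/\Delta_K^2$, and $T_i(t)\ge(c_i-o(1))s_t$ for $i\ge2$.
\item[(c)] If $v$ is an expert, then $d_v\ge\Delta_j-o(1)$. At its entries, $N_v(t)\lesssim\alpha_{k-1}s_t/\Delta_j^2$ and $\Lambda_v(t)\lesssim\alpha_{k-1}s_t/\Delta_j$.
\item[(d)] If a bad expert selects $v$ in round $t$, then $N_v(t)\lesssim W_k(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $N_{g_k}\sim t$ and $\Lambda_{g_k}=O(s_t)$. So the index that $g_{k-1}$ assigns to $g_k$ is eventually between $\mu_1$ and $\mu_1+O(\sqrt{s_t/t})$. By \eqref{eq:index}, the index of $v$ is
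\[ \mu_1+\sqrt{s_t/N_v}\,\big(\sqrt{\alpha_{k-1}}+o(1)-\sqrt{\Phi_v/s_t}\big), \]
and $N_v=O(s_t)$. Comparing the two indices and using \eqref{eq:inc} gives (a) and the first claim of (b).

The last clear round $t'\le t$ has $t-t'\le Y(t)$, so $s_{t'}=s_t-o(1)$. This gives the rest of (b). In particular $N_v\to\infty$, so $j$ exists. All but finitely many rounds through a bad expert end in an arm of gap at least $\Delta_j$. Together with (a), this gives (c).

By (a) and (c), eventually $Y(t)\le Cs_t$ with $C$ independent of the bad parameters. If a bad expert selects $v$ in a late round, then just before that round
\[ 1\ge\sqrt{Ms_t}\,\big(W_k^{-1/2}-N_v^{-1/2}\big)\ge\sqrt{Ms_t}\,\frac{N_v-W_k}{2(Cs_t)^{3/2}} . \]
This proves (d).
\end{proof}

Say that a function $f$ \emph{has rate in $[x,y]$} if, for $u\le t$,
\[ x(s_t-s_u)\lesssim f(t)-f(u)\lesssim y(s_t-s_u). \]

\begin{lemma}\label{lm:floor}
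Fix $\gamma$ with $\Delta_K/2<\gamma\le\Delta_j$, and let $p=\Delta_K^{-2}$ and $q=q(\gamma)$. Let $v$, in layer $k$, be a bad expert or an arm of gap at least $\gamma$. There is a nondecreasing function $f_v$, its \emph{floor}, with $f_v(1)=0$ and rate in $[\alpha_{k-1}p,\alpha_{k-1}q]$, such that $N_v\gtrsim f_v$ in all rounds and $N_v\lesssim f_v$ at entries at $v$. In particular, the number of entries at $v$ in $(u,t]$ is $\lesssim\alpha_{k-1}q(s_t-s_u)$. For arm $i$, we have $f_i(t)=\lceil c_is_t\rceil$.
\end{lemma}

\begin{proof}
Let $\phi(r)$ be the value of $\Phi_v$ after $r$ selections. In \eqref{eq:inc}, eventually $x\in[\gamma,\Delta_K]$ and $d_v\in[\gamma-o(1),\Delta_K]$. So the increments of $\phi$ lie in $[1/q-o(1),1/p]$. Hence, for $r\le r'=O(s_n)$,
\begin{equation}\label{eq:phi}
(r'-r)/q-o(s_n)\le\phi(r')-\phi(r)\le(r'-r)/p .
\end{equation}
Define $f_v(t)=\min\{r\ge0:\phi(r)\ge\alpha_{k-1}s_t\}$. Then $\phi(f_v(t))=\alpha_{k-1}s_t+O(1)$, and \eqref{eq:phi} gives the rate. Combining \eqref{eq:phi} with Lemma~\ref{lm:basic}(a) gives the bound at entries. Combining it with Lemma~\ref{lm:basic}(b), at the last clear round, gives $N_v\gtrsim f_v$. Finally, if $\tau$ is the last entry in $(u,t]$, the number of entries in this interval is at most $N_v(\tau)-N_v(u)\lesssim f_v(t)-f_v(u)$.
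\end{proof}

We now prove Theorem~\ref{thm:main}. Its lower bound follows from Lemma~\ref{lm:basic}(b).

\paragraph{First bound on the count.} Let $\tau$ be the round of an entry in layer $k\le R$. By Lemma~\ref{lm:basic}(c), $W_k(\tau)\lesssim\alpha_{k-1}s_\tau/\Delta_j^2$. Every bad node of that layer obeys the same bound, by (c) or (d) applied to its last selection. Therefore
\begin{equation}\label{eq:cap}
Y_k(\tau)\lesssim B_ks_\tau/\Delta_j^2 .
\end{equation}
By \eqref{eq:flow} and Lemma~\ref{lm:basic}(b), $Y_{k-1}(\tau)\gtrsim B^*_{k-1}s_\tau/\Delta_K^2$. Taking for $\tau$ the last entry in layer $k$ up to $n$ gives
\begin{equation}\label{eq:net}
Z_k(n)\lesssim\big(B_k/\Delta_j^2-B^*_{k-1}/\Delta_K^2\big)^+s_n .
\end{equation}

\paragraph{Second bound on the count.} Suppose $q=q(\Delta_j)$ is finite. Put $z=B^*/\Delta_j^2$ and $r=\lceil\sqrt{2qB/z}\rceil$. Let $n_i=\lfloor n^{i/r}\rfloor$ for $0\le i\le r$, so that $s_{n_i}=is_n/r+O(1)$. Let $\mathcal G_i$ be the set of layers $k\le R$ whose last entry up to $n$ lies in $(n_{i-1},n_i]$.

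Apply \eqref{eq:flow} and \eqref{eq:cap} at the last entry of the deepest layer in $\mathcal G_i$. This gives
\[ \sum_{k\in\mathcal G_i}Z_k(n_{i-1})\lesssim izs_n/r . \]
By Lemma~\ref{lm:floor}, $Z_k(n)-Z_k(n_{i-1})\lesssim B_kqs_n/r$ for $k\in\mathcal G_i$. Summing over $i$,
\[ Y_R(n)\lesssim\Big(\frac{z(r+1)}2+\frac{qB}r\Big)s_n\le\big(z+\sqrt{2qBz}\big)s_n . \]
Together with \eqref{eq:net}, this proves $Y_R(n)\lesssim F_js_n$.

\paragraph{Bound on the loss.} Every round in which a bad expert plays an arm contains an entry at some bad expert $v$, say in layer $k$. The total loss of the rounds with an entry at $v$ is at most the value of $\Lambda_v$ at its last entry. By Lemma~\ref{lm:basic}(c), this is $\lesssim\alpha_{k-1}s_n/\Delta_j$. So the plays of bad experts have total loss $\lesssim Bs_n/\Delta_j$.

\paragraph{The arms.} Write $W=W_{R+1}$. Lemma~\ref{lm:basic}(b), together with (a) or (d) at the last play of arm $i\ge2$, gives
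\begin{equation}\label{eq:arms}
T_i(n)\approx\max\{W(n),c_is_n\}.
\end{equation}
By (a), $g_R$ plays arm $i$ at most $(c_i+o(1))s_n$ times. So bad experts play it $\gtrsim(W(n)-c_is_n)^+$ times.

Let $w=\limsup W(n)/s_n$. The count and loss bounds show that $(j,w)$ satisfies the last two conditions in \eqref{eq:adm} up to $O(M^{-1/2})$. Whenever a bad expert plays arm $j$ in round $n$, we have $W(n)\gtrsim T_j(n)\gtrsim c_js_n$. So the first condition also holds up to $O(M^{-1/2})$.

There are finitely many values of $j$, and the conditions are continuous in $w$ and bound it. By compactness, $D(w)\le P+\varepsilon/2$ once $M$ is large. By \eqref{eq:arms}, $\limsup\bar R_n/s_n\le G+D(w)+O(M^{-1/2})$. Lemma~\ref{lm:sep} completes the proof. \qed

\subsection{Proof for Theorem~\ref{thm:lb}}\label{app:lb}

Let $m=\lfloor\beta/(11\alpha)\rfloor\ge2$. Take $m+1$ suboptimal arms, relabelled $0,\dots,m$, with gaps
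\[ \gamma_0=\Delta,\qquad\gamma_l=\Delta/\sqrt{ml}\quad(1\le l\le m). \]
Work on $\mathcal E$, and let $w=\liminf W(n)/s_n\ge\alpha/\Delta^2$. This lower limit is attained along clear rounds, because $W$ is nondecreasing and the last clear round before $n$ is $n-O(\ln n)$. Let $n\to\infty$ along such a sequence.

Let $x_l$ be the number of plays of suboptimal arm $l$ by the bad expert $v$. By Lemma~\ref{lm:basic}(d), $x_l\lesssim ws_n$.

Suppose $w\le\alpha m^2/\Delta^2$. Let $r<m$ be the number of $l\ge1$ with $\alpha/\gamma_l^2<w$. Then $w\le\alpha m(r+1)/\Delta^2$. By the Cauchy--Schwarz inequality,
\[ \Phi_v(n)\le\frac{(\sum_{l\le r}x_l\gamma_l)^2}{\sum_{l\le r}x_l}+\sum_{l>r}x_l\gamma_l^2 , \]
where $0/0=0$. Each term of the last sum is $\lesssim\alpha s_n$.

If $r=0$, the first term is $x_0\Delta^2\lesssim\alpha ms_n$. If $r\ge1$, then arms $0,\dots,r$ have finitely many entries by Lemma~\ref{lm:basic}(a), so $x_l\approx ws_n$ for these arms. Since $\sum_l\gamma_l\le3\Delta$, the first term is then $\lesssim9\Delta^2ws_n/(r+1)\le9\alpha ms_n$.

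Thus $\Phi_v(n)\lesssim10\alpha ms_n$. But Lemma~\ref{lm:basic}(b) gives $\Phi_v(n)\gtrsim\beta s_n\ge11\alpha ms_n$, a contradiction for large $M$.

Hence $w>\alpha m^2/\Delta^2$. Use this for the worst arm and Lemma~\ref{lm:basic}(b) for the others. We obtain $\liminf\bar R_n/s_n\ge G+\alpha(m^2-1)/\Delta$. Finally, $m^2-1\ge\frac34m^2$ and $m\ge2\beta/(33\alpha)$. \qed

\subsection{Proof for Theorem~\ref{thm:exact}}\label{app:exact}

\paragraph{Part (a).} When all gaps equal $\Delta$, the proof of \eqref{eq:net} also applies to $k=R+1$. The sum over $k$ telescopes, so $Y_{R+1}(n)\lesssim B^*_{R+1}s_n/\Delta^2$. The reverse inequality follows from \eqref{eq:flow} and Lemma~\ref{lm:basic}(b). Since $\bar R_n=\Delta Y_{R+1}(n)$, this proves (a).

\paragraph{Part (b): choice of constants.} Let $m_k=\lfloor B_k^*/\alpha_k\rfloor$. For $\lambda\in(1,2)$ put $\gamma=\Delta_K/\lambda$, $p=\Delta_K^{-2}$ and $q=q(\gamma)$. Then $q/p=\lambda/(2-\lambda)$. Since the ratios are not integers, we can choose $\lambda$ so close to $1$ that
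\begin{equation}\label{eq:nonres}
m_k\alpha_kq<B_k^*p,\qquad B_k^*q<(m_k+1)\alpha_kp\qquad(1\le k\le R).
\end{equation}
Define $\eta$ by $(1+\eta)^2=\lambda$, and choose $J\ge m$ with $J(1-1/\lambda)>B/\alpha$. Then $\Delta_{K-m}\ge\gamma$.

If $\Delta_j<\gamma$, then $K-J>2$ and the $J$ worst arms have $c_i\le c_j/\lambda$. Hence
\[ \sum_{i\ge2}(c_j-c_i)^+\ge J(1-1/\lambda)c_j>B/\Delta_j^2\ge F_j . \]
For large $M$, this contradicts the approximate admissibility proved in Appendix~\ref{app:main}. So $\Delta_j\ge\gamma$, and Lemma~\ref{lm:floor} applies.

\paragraph{Induction over layers.} We show that $Y_k$ has rate in $[B_k^*p,B_k^*q]$ for $0\le k\le R$. This is trivial for $Y_0=0$. Assume it for some $k\le R$, and write $a=\alpha_k$, $b=B_k^*$ and $r=m_k$.

Let $\mathcal V$ be the set of bad nodes in layer $k+1$. If $k=R$, keep only the arms of gap at least $\gamma$. Let $\ell=|\mathcal V|$, and now write $W=\min_{v\in\mathcal V}N_v$. All but finitely many selections by the bad experts of layer $k$ go to $\mathcal V$. By Lemmas~\ref{lm:basic}(d) and~\ref{lm:floor},
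\begin{equation}\label{eq:max}
N_v\approx\max\{W,f_v\}\qquad(v\in\mathcal V).
\end{equation}

\emph{Case $r\ge\ell$.} Here $k<R$, since $\ell\ge m+1$ when $k=R$. Lemma~\ref{lm:basic}(d) gives $\ell W(n)\gtrsim Y_k(n)\gtrsim bps_n$, whereas $f_v(n)\lesssim aqs_n$. By \eqref{eq:nonres}, $bp/\ell>aq$. So for large $M$ there are only finitely many entries in layer $k+1$, and $Y_{k+1}=Y_k+O(1)$. Also $B_{k+1}=\ell a<b$, so $B^*_{k+1}=b$, as required.

\emph{Case $r<\ell$.} Let $f(t)$ be the $(r+1)$-th smallest of the floors $f_v(t)$, $v\in\mathcal V$. Order statistics are monotone and commute with adding a constant, so $f$ has rate in $[ap,aq]$. We claim that
\begin{equation}\label{eq:lock}
W\approx f .
\end{equation}

Let $\zeta=CM^{-1/2}s_n$ bound all the errors so far. Put $h=H\zeta$, where $H>1$ is a constant chosen below. Cut $[1,n]$ into windows at the rounds $\lfloor e^{2ih}\rfloor$, $i\ge0$. Across a full window $(u,t]$, the value of $s$ increases by $h+O(1)$, and we absorb the $O(1)$ into $\zeta$.

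In any window, a node receives at most $bqh+\zeta$ selections from bad experts and at most $aqh+\zeta$ entries. So $W$ and all the floors increase by at most $Qh$, where $Q=(a+b)q+2$. We show that a large discrepancy between $W$ and $f$ does not grow across a full window.

First suppose $W(u)-f(u)\ge(Q+2)h$. The $r+1$ nodes with the lowest floors at time $u$ have $N_v>f_v+\zeta$ throughout the window, so they receive no entries. By \eqref{eq:max}, each starts at most at $W(u)+\zeta$, and each ends at least at $W(t)$. Therefore
\[ W(t)-W(u)\le\frac{bqh+\zeta}{r+1}+\zeta\le aph-\zeta\le f(t)-f(u). \]
The middle inequality holds for large $H$, by \eqref{eq:nonres} or, when $k=0$, because $b=0$.

Next suppose $f(u)-W(u)\ge(Q+2)h$. Then $r\ge1$, because $W\ge\min_vf_v-\zeta$. The $\ell-r$ nodes with the highest floors at time $u$ have $N_v\ge f(u)-\zeta>W(t)+\zeta$, so bad experts do not select them in this window. By Lemma~\ref{lm:basic}(d), bad experts select each of the other $r$ nodes at most $W(t)-W(u)+\zeta$ times. Therefore, again by \eqref{eq:nonres} and for large $H$,
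\[ W(t)-W(u)\ge\frac{bph-2\zeta}r-\zeta\ge aqh+\zeta\ge f(t)-f(u). \]

The difference $W-f$ starts at $0$ and changes by at most $Qh$ within a window. Its modulus does not increase across a full window that it starts with modulus at least $(Q+2)h$. Hence $|W-f|\le(3Q+2)h$ on $[1,n]$, which proves \eqref{eq:lock}.

By \eqref{eq:max} and \eqref{eq:lock}, $N_v\approx\max\{f,f_v\}$, so $N_v$ has rate in $[ap,aq]$. If $k<R$, then $Y_{k+1}$ has rate in $[\ell ap,\ell aq]$. Since $\ell a=B_{k+1}>b$, we have $\ell a=B^*_{k+1}$, and the induction is complete.

\paragraph{The arms.} For $k=R$ we have $r=m$ and $f_i(t)=\lceil c_is_t\rceil$. So \eqref{eq:lock} reads $W(n)\approx c_{K-m}s_n$. Suboptimal arms outside $\mathcal V$ have $c_i>c_{K-m}$, and bad experts play them only finitely often. Thus, for every $i\ge2$,
\[ T_i(n)\approx\max\{c_i,c_{K-m}\}\,s_n , \]
which gives the stated constant.

Finally, let $M$ be large. If $c_i<c_{K-m}$, this estimate and Lemma~\ref{lm:basic}(a) exclude late entries at arm $i$. If $c_i>c_{K-m}$, this estimate and Lemma~\ref{lm:basic}(d) exclude late plays of arm $i$ by bad experts. Arm $1$ is covered by the definition of $\mathcal E$. \qed

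\begin{thebibliography}{99}
\bibitem{corral} A. Agarwal, H. Luo, B. Neyshabur and R. E. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
\bibitem{amm} R. Arora, T. V. Marinov and M. Mohri. Corralling stochastic bandit algorithms. arXiv:2006.09255, 2020.
\bibitem{acf} P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning} 47, 2002.
\bibitem{azuma} K. Azuma. Weighted sums of certain dependent random variables. \emph{T\^ohoku Mathematical Journal} 19, 1967.
\bibitem{cm} P.-A. Coquelin and R. Munos. Bandit algorithms for tree search. UAI, 2007.
\bibitem{cdp} A. Cutkosky, A. Das and M. Purohit. Upper confidence bounds for combining stochastic bandits. arXiv:2012.13115, 2020.
\bibitem{fg} L. Fan and P. W. Glynn. The typical behavior of bandit algorithms. arXiv:2210.05660, 2022.
\bibitem{gwz} Q. Guo, S. Wang and J. Zhu. Regret analysis for hierarchical experts bandit problem. arXiv:2208.05622, 2022.
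\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 1963.
\bibitem{kws} H. Kao, C.-Y. Wei and V. Subramanian. Decentralized cooperative reinforcement learning with hierarchical information structure. ALT, 2022.
\bibitem{ks} L. Kocsis and C. Szepesv\'ari. Bandit based Monte-Carlo planning. ECML, 2006.
\bibitem{lr} T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics} 6, 1985.
\end{thebibliography}

\end{document}
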